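\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\mathds{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pmin}{p_{\min}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf A short convergence proof for the Lovitz--Johnston\\
hierarchy of eigencomputations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lovitz and Johnston showed that the minimum of a real form on the unit sphere is
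the limit of a nondecreasing sequence of generalized eigenvalues, with an explicit
$O(1/k)$ error at level $k$. We give a short, self-contained proof, which also
halves their error bound. It consists of an average over a circle and one
application of the Cauchy--Schwarz inequality to an eigenvalue equation. No quantum
de Finetti theorem, decomposition into powers of linear forms, or generating
function calculation is invoked. The same proof covers their hierarchy for tensor
optimization. We also show that the rate $1/k$ is attained by the form $x_1^2x_2^2$.
\end{abstract}

\section{Introduction}

Let $p$ be a real form of degree $2d\geq 2$ in $n$ variables, and let
\[
\pmin=\min_{x\in\R^n,\ \norm{x}=1}p(x).
\]
Computing $\pmin$ is NP-hard in general, and the usual lower bounds come from the
semidefinite programs of the sum-of-squares hierarchy~\cite{Rez95,Las01}. Lovitz and
Johnston~\cite{LJ} found a convergent hierarchy of lower bounds, called HRSOS, in
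which each level is a single eigenvalue problem. The purpose of this paper is to
give a simpler proof of their convergence theorem. We first state the theorem, then
outline the proof and compare it with earlier ones. Full definitions are in
Section~\ref{sec:background}.

\subsection{The polynomial optimization hierarchy (HRSOS)}

Let $P=M(p)$ and $N=M(\norm{x}^{2d})$ be the maximally symmetric Gram operators of
$p$ and $\norm{x}^{2d}$. We regard them as Hermitian forms in $z\in\CC^n$, and for
$k\geq d$ we write $P_k$ and $N_k$ for their products with $\norm{z}^{2(k-d)}$. Let
$\norm{\cdot}_\infty$ be the operator norm, and put
\[
\kappa(N)=\frac{\lambda_{\max}(N)}{\lambda_{\min}(N)},
\qquad
\delta(d)=2^d\binom{2d}{d}^{-1}.
\]

\begin{theorem}[HRSOS hierarchy]\label{thm:main}
For every $k\geq d$ the operator $N_k$ is positive definite. The numbers
\[
\eta_k=\lambda_{\min}\big(N_k^{-1/2}P_kN_k^{-1/2}\big)
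\]
satisfy $\eta_d\leq\eta_{d+1}\leq\dots\leq\pmin$ and
\begin{equation}\label{eq:main}
\pmin-\eta_k
\;\leq\;\norm{P-\pmin N}_\infty\,\frac{2d(n-1)}{\delta(d)(k+1)}
\;\leq\;\norm{P}_\infty\big(1+\kappa(N)\big)\frac{2d(n-1)}{\delta(d)(k+1)}.
\end{equation}
In particular, $\lim_k\eta_k=\pmin$.
\end{theorem}

This is the main theorem of~\cite{LJ} (Theorems~1.7 and~4.4 there). Their bound is
the last expression in~\eqref{eq:main}, with $4$ in place of $2$.

\subsection{Outline of the proof}

As in~\cite{LJ}, we pass from real to Hermitian forms. The proof then needs two
observations.
\begin{enumerate}
\item If $A$ is positive semidefinite, the Cauchy--Schwarz inequality can be applied
to the eigenvalue equation of $A_k$. Integrating the result over the complex sphere
bounds $\lambda_{\max}(A_k)$ by the maximum of the form $A$, up to an error $O(1/k)$
(Lemma~\ref{lem:cs}).
\item For any real form $q$, the value of $M(q)$ at $z$ is a fixed multiple of the
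mean of $q$ over the \emph{real} vectors $e^{i\theta}z+e^{-i\theta}\bar z$. So $M(q)$
takes nonnegative values whenever $q$ does. For $q=\norm{x}^{2d}$, the first term of
the same mean gives $N\succeq\delta(d)\I$ (Lemma~\ref{lem:circle}).
\end{enumerate}
The theorem follows on taking $q=p-\pmin\norm{x}^{2d}$ and $A=c\I-M(q)$ for a
suitable constant $c$. The argument extends to products of spheres with only
notational changes (Section~\ref{sec:tensor}).

\subsection{Related work}

The proof in~\cite{LJ} has four ingredients. The finite quantum de Finetti theorem
of Christandl, K\"onig, Mitchison and Renner~\cite{CKMR} controls the Hermitian
problem. Partial transposes, together with Reznick's decomposition of $(x^2+y^2)^d$
into powers of linear forms~\cite{Rez13}, relate it to the real problem. The constant
$\delta(d)$ is found by minimizing a binomial sum with generating
functions~\cite[Appendix~C]{LJ}. Finally, $N\succ0$ is deduced from an integral
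formula in~\cite{Rez95}. Here Lemma~\ref{lem:cs} replaces the first ingredient, and
Lemma~\ref{lem:circle} replaces the other three.

The only other analysis we know is that of Blomenhofer and Laurent~\cite{BL}. They
also start from the theorem of~\cite{CKMR}, derive from it a ``banded'' real
de Finetti theorem, and obtain the rate $O(1/k)$ with different constants. They
further give a form with error $\Omega(1/k^2)$, and ask for the gap between the two
rates to be closed. Example~\ref{ex:sharp} closes it.

Both of our lemmas have precedents. Convergence of the Hermitian hierarchy is due to
Quillen~\cite{Qui} and Catlin--D'Angelo~\cite{CD}, and its rate to To and
Yeung~\cite{TY}; see~\cite{Rao} for its relation to de Finetti theorems. The
inequality in Lemma~\ref{lem:cs} is essentially dual to the operator form of the
de Finetti theorem given by Ye, Bergh and Datta~\cite{YBD}, who note that this form
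is implicit in~\cite{CKMR}. The partial contraction $\psi_z$ and the ratio of
dimensions in our proof come from~\cite{CKMR}. Jeronimo, Wu and
Xu~\cite[Eq.~(1.7)]{JWX} also test the eigenvalue equation against a tensor power.
They choose that tensor power optimally, and obtain a better dependence on $n$ by a
longer argument. Extracting a Fourier coefficient, as in Lemma~\ref{lem:circle}, is a
standard device in the complexification of polynomials (see e.g.~\cite{MST}), and
the resulting formula is a continuous counterpart of the decomposition
in~\cite{Rez13}. Our contribution is the direct proof of Lemma~\ref{lem:cs}, and the
observation that one circle average supplies everything else, including the
constant~$\delta(d)$.

\section{Background and notation}\label{sec:background}

Inner products are conjugate-linear in the first argument, $\I$ is the identity
operator, and $\succeq$ is the positive semidefinite order.

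\subsubsection*{Symmetric tensors}

Let $S^k\subseteq(\CC^n)^{\otimes k}$ be the symmetric subspace, of dimension
$D_k=\binom{k+n-1}{n-1}$. In its standard orthonormal basis, $z^{\otimes k}$ has
coordinates $\sqrt{k!/\alpha!}\,z^\alpha$ with $|\alpha|=k$. Let $\mathrm{d}z$ be the
uniform probability measure on the unit sphere of $\CC^n$. Distinct monomials
$z^\alpha$ are orthogonal for this measure, and
$\int|z^\alpha|^2\dd z=\alpha!\,(n-1)!/(k+n-1)!$ when
$|\alpha|=k$~\cite[Propositions~1.4.8 and~1.4.9]{Rud}. Equivalently,
\begin{equation}\label{eq:sphere}
\int(zz^\dagger)^{\otimes k}\dd z=\frac{\I}{D_k}\qquad\text{on }S^k.
\end{equation}
This textbook integral is the only result that we quote.

\subsubsection*{Hermitian forms}

To a Hermitian operator $H$ on $S^d$ we attach the polynomial
$H(z)=\ip{z^{\otimes d}}{Hz^{\otimes d}}$. The coefficients of the monomials
$\bar z^\alpha z^\beta$ in $H(z)$ form the matrix of $H$, up to a fixed positive
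diagonal congruence. Hence $H(z)$ determines $H$. Moreover, $H\succeq0$ exactly when
this coefficient matrix is positive semidefinite, that is, when $H(z)$ is a sum of
\emph{Hermitian squares} $|g(z)|^2$ of forms $g\in\CC[z]$.

For $k\geq d$, let $H_k$ be the compression of $H\otimes\I$ from
$S^d\otimes S^{k-d}$ to its subspace $S^k$, so that
\[
\ip{\phi}{H_k\psi}=\ip{\phi}{(H\otimes\I)\psi}\qquad\text{for }\phi,\psi\in S^k.
\]
The map $H\mapsto H_k$ is linear, sends $\I$ to $\I$, and preserves $\succeq$. We
have $H_k(z)=H(z)\norm{z}^{2(k-d)}$, and therefore $(H_k)_{k+1}=H_{k+1}$.

\subsubsection*{The maximally symmetric Gram operator}

For a real form $q$ of degree $2d$, let $\tilde q$ be the symmetric $2d$-linear form
on $\CC^n$ with $\tilde q(x,\dots,x)=q(x)$. The \emph{maximally symmetric Gram
operator} $M(q)$ is the real tensor $\tilde q$ read as a symmetric matrix, with $d$
row indices and $d$ column indices. In other words, it is the Hermitian operator on
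$S^d$ with
\[
M(q)(z)=\tilde q(\underbrace{\bar z,\dots,\bar z}_{d},\underbrace{z,\dots,z}_{d}).
\]
It depends linearly on $q$, and $M(q)(x)=q(x)$ for $x\in\R^n$.

\section{Hermitian optimization}\label{sec:herm}

In this section we compare the largest eigenvalue of $A_k$ with the values of $A$ on
the sphere. Put
\[
\eps_k=\frac{d(n-1)}{k+1}.
\]

\begin{lemma}\label{lem:cs}
Let $A\succeq0$ be an operator on $S^d$ with $A(z)\leq c$ for all unit vectors
$z\in\CC^n$. Then $\lambda_{\max}(A_k)\leq c+\eps_k\norm{A}_\infty$ for every
$k\geq d$.
\end{lemma}

\begin{proof}
Let $\psi\in S^k$ be a unit eigenvector of $A_k$ for $\lambda=\lambda_{\max}(A_k)$.
As $c\geq0$, we may assume $\lambda>0$. For a unit vector $z$, let
$\psi_z=(\I\otimes(z^\dagger)^{\otimes(k-d)})\psi\in S^d$. Pairing the eigenvalue
equation with $z^{\otimes k}$ gives
\[
\lambda\ip{z^{\otimes k}}{\psi}
=\ip{z^{\otimes k}}{(A\otimes\I)\psi}
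=\ip{z^{\otimes d}}{A\psi_z}.
\]
By the Cauchy--Schwarz inequality for the semidefinite form
$\ip{\cdot}{A\,\cdot}$,
\[
\lambda^2\,|\ip{z^{\otimes k}}{\psi}|^2
\leq A(z)\,\ip{\psi_z}{A\psi_z}
\leq c\,\big\langle\psi,\big(A\otimes(zz^\dagger)^{\otimes(k-d)}\big)\psi\big\rangle.
\]
Integrating both sides by~\eqref{eq:sphere} yields
$\lambda^2/D_k\leq c\lambda/D_{k-d}$. Therefore
\[
c\;\geq\;\lambda\,\frac{D_{k-d}}{D_k}
\;=\;\lambda\prod_{j=1}^{n-1}\Big(1-\frac{d}{k+j}\Big)
\;\geq\;\lambda(1-\eps_k)
\;\geq\;\lambda-\eps_k\norm{A}_\infty,
\]
where we used $\prod_j(1-a_j)\geq1-\sum_ja_j$ for $a_j\in[0,1]$, and then
$\lambda\leq\norm{A}_\infty$.
\end{proof}

\section{Proof of convergence}\label{sec:converge}

In this section we relate real forms to Hermitian forms, and then prove
Theorem~\ref{thm:main}.

\subsection{From real to Hermitian forms}

\begin{lemma}\label{lem:circle}
For every real form $q$ of degree $2d$ and every $z\in\CC^n$,
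\begin{equation}\label{eq:circle}
\binom{2d}{d}M(q)(z)
=\frac1{2\pi}\int_0^{2\pi}q\big(e^{i\theta}z+e^{-i\theta}\bar z\big)\dd\theta.
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] if $q\geq0$ on $\R^n$, then $M(q)(z)\geq0$ for all $z\in\CC^n$;
\item[(b)] $N\succeq\delta(d)\I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand the integrand by multilinearity of $\tilde q$. The terms that survive
integration are the $\binom{2d}{d}$ terms with $d$ copies each of $z$ and $\bar z$,
and each equals $M(q)(z)$. This proves~\eqref{eq:circle}. Part~(a) follows because
the vector $e^{i\theta}z+e^{-i\theta}\bar z$ is real.

For $q=\norm{x}^{2d}$ the integrand is
$(2\norm{z}^2+e^{2i\theta}s+e^{-2i\theta}\bar s)^d$, where $s=z_1^2+\dots+z_n^2$.
Only terms with equal powers of $s$ and $\bar s$ survive, so
\[
\binom{2d}{d}N(z)=2^d\norm{z}^{2d}
+\sum_{1\leq j\leq d/2}\frac{d!}{j!\,j!\,(d-2j)!}\,(2\norm{z}^2)^{d-2j}\,|s^j|^2 .
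\]
The first term is the form of $2^d\I$, and the others are sums of Hermitian squares.
This proves~(b).
\end{proof}

\subsection{HRSOS hierarchy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:circle}(b) gives $N_k\succeq\delta(d)\I\succ0$. Thus $\eta_k$ is
defined, and
\begin{equation}\label{eq:eta}
\eta_k=\max\{\eta\in\R:(P-\eta N)_k\succeq0\}.
\end{equation}
If $(P-\eta N)_k\succeq0$ then $(P-\eta N)_{k+1}\succeq0$, so
$\eta_k\leq\eta_{k+1}$. Evaluating the form $(P-\eta_kN)_k$ at a real unit vector $x$
gives $p(x)-\eta_k\geq0$, so $\eta_k\leq\pmin$.

Let $Q=P-\pmin N$ and $c=\norm{Q}_\infty$. Since $p-\pmin\norm{x}^{2d}\geq0$ on
$\R^n$, Lemma~\ref{lem:circle}(a) gives $Q(z)\geq0$ on $\CC^n$. Hence $A=c\I-Q$
satisfies $A(z)\leq c$ on the unit sphere, and $0\preceq A\preceq2c\I$. By
Lemma~\ref{lem:cs} we have $c\I-Q_k\preceq(c+2c\eps_k)\I$, and so
\[
P_k-\pmin N_k\;=\;Q_k\;\succeq\;-2c\eps_k\I\;\succeq\;-\frac{2c\eps_k}{\delta(d)}N_k .
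\]
By~\eqref{eq:eta}, this is the first inequality in~\eqref{eq:main}.

For the second, let $x$ be a real unit vector minimizing $p$. Then
$|\pmin|=|P(x)|\leq\norm{P}_\infty$ and $\lambda_{\min}(N)\leq N(x)=1$. It follows
that $c\leq\norm{P}_\infty(1+\lambda_{\max}(N))\leq\norm{P}_\infty(1+\kappa(N))$.
\end{proof}

\begin{remark}
The reduction~\cite[Theorem~4.1]{LJ} was not needed above, but it also follows from
Lemma~\ref{lem:circle}. Let $P_{\min}$ be the minimum of $P(z)$ on the complex unit
sphere. If $\pmin\geq0$, then $P(z)\geq\pmin N(z)\geq\delta(d)\pmin$ on that sphere,
and hence $P_{\min}\leq\pmin\leq P_{\min}/\delta(d)$. The hypothesis $\pmin\geq0$ is
not stated in~\cite{LJ}, although it holds where the result is applied there. It is
necessary for $d\geq2$, since otherwise $P_{\min}/\delta(d)<P_{\min}$.
\end{remark}

\begin{remark}
Let $p_{\max}$ be the maximum of $p$ on the real unit sphere. All norms on the space
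of forms of degree $2d$ are equivalent, so
$\norm{P-\pmin N}_\infty\leq C_{n,d}\,(p_{\max}-\pmin)$ for some constant $C_{n,d}$.
The first inequality in~\eqref{eq:main} therefore also bounds the error in terms of
the range of $p$, as was done in~\cite{BL}.
\end{remark}

\section{An example}

The following example shows that the order $1/k$ in Theorem~\ref{thm:main} cannot be
improved.

\begin{example}[A binary quartic]\label{ex:sharp}
Let $n=d=2$ and $p=x_1^2x_2^2$, so that $\pmin=0$. Fix $k\geq2$, and put
$t=-\eta_k\geq0$ and $u=6t/(1+2t)$. By~\eqref{eq:circle},
\[
6P(z)=4|z_1z_2|^2+z_1^2\bar z_2^2+\bar z_1^2z_2^2,
\qquad
N(z)=|z_1|^4+|z_2|^4+2P(z).
\]
By~\eqref{eq:eta}, the form
\[
\frac{6}{1+2t}\,(P+tN)_k(z)
=\big(u|z_1|^4+u|z_2|^4+6P(z)\big)\big(|z_1|^2+|z_2|^2\big)^{k-2}
\]
has a positive semidefinite coefficient matrix. Its principal submatrix on the
monomials $z_1^k$ and $z_1^{k-2}z_2^2$ is
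\[
\begin{pmatrix}
u&1\\[2pt]
1&4(k-2)+u+u\binom{k-2}{2}
\end{pmatrix}.
\]
The determinant is nonnegative, so $1\leq4ku+(ku)^2$, which forces $ku>1/5$. Since
$t\geq u/6$, we conclude that
\[
\pmin-\eta_k>\frac1{30k}\qquad\text{for all }k\geq2.
\]
\end{example}

\section{Tensor optimization hierarchy}\label{sec:tensor}

In this section we recover~\cite[Theorem~6.3]{LJ}, whose original proof relies on the
more general de Finetti theorem of K\"onig and Mitchison~\cite{KM}.

Let $p(x_1,\dots,x_m)$ be a real polynomial that is homogeneous of degree $2d_j$ in
$x_j\in\R^{n_j}$ for each $j$, and let $\pmin$ be its minimum on the product of the
unit spheres. Extend $M$ linearly from the rule
$M(q_1(x_1)\cdots q_m(x_m))=M(q_1)\otimes\dots\otimes M(q_m)$, and set
\[
P=M(p),\qquad
N=\bigotimes_{j=1}^mM(\norm{x_j}^{2d_j}),\qquad
\delta(\bd)=\prod_{j=1}^m\delta(d_j).
\]
For a Hermitian operator $H$ on $\bigotimes_jS^{d_j}(\CC^{n_j})$ and
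$z=(z_1,\dots,z_m)$, let $H(z)=\ip{v}{Hv}$ with $v=\bigotimes_jz_j^{\otimes d_j}$.
For $k\geq\max_jd_j$, let $H_k$ be the compression of $H\otimes\I$ to
$\bigotimes_jS^k(\CC^{n_j})$.

\begin{theorem}[m-HRSOS hierarchy]
The operators $N_k$ are positive definite, the numbers
$\eta_k=\lambda_{\min}(N_k^{-1/2}P_kN_k^{-1/2})$ are nondecreasing in $k$, and
\[
0\leq\pmin-\eta_k\leq
\norm{P}_\infty\big(1+\kappa(N)\big)\frac{2\sum_jd_j(n_j-1)}{\delta(\bd)(k+1)}.
\]
\end{theorem}

\begin{proof}
Formula~\eqref{eq:circle} holds with one independent angle for each $z_j$ and with
the constant $\prod_j\binom{2d_j}{d_j}$. Indeed, it holds for products
$q_1(x_1)\cdots q_m(x_m)$, and both sides are linear in $q$. This gives
Lemma~\ref{lem:circle}(a) in the present setting. Taking tensor products in
Lemma~\ref{lem:circle}(b) gives $N\succeq\delta(\bd)\I$.

In the proof of Lemma~\ref{lem:cs}, replace $z^{\otimes k}$, $z^{\otimes d}$ and
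$z^{\otimes(k-d)}$ by $\bigotimes_jz_j^{\otimes k}$, $\bigotimes_jz_j^{\otimes d_j}$
and $\bigotimes_jz_j^{\otimes(k-d_j)}$, and integrate over each sphere
using~\eqref{eq:sphere}. The ratio $D_{k-d}/D_k$ becomes
\[
\prod_{j=1}^m\prod_{\ell=1}^{n_j-1}\Big(1-\frac{d_j}{k+\ell}\Big)\geq1-\eps_k,
\qquad\text{where now}\quad
\eps_k=\frac{\sum_jd_j(n_j-1)}{k+1}.
\]
So Lemma~\ref{lem:cs} holds with this $\eps_k$. The proof of Theorem~\ref{thm:main}
now applies with $\delta(\bd)$ in place of $\delta(d)$ and
$\prod_j\norm{x_j}^{2d_j}$ in place of $\norm{x}^{2d}$.
\end{proof}

\begin{thebibliography}{CKMR07}

\bibitem[BL24]{BL}
A.~Taveira Blomenhofer and M.~Laurent.
Moment-sos and spectral hierarchies for polynomial optimization on the sphere and
quantum de Finetti theorems. arXiv:2412.13191, 2024.

\bibitem[CD96]{CD}
D.~W. Catlin and J.~P. D'Angelo.
A stabilization theorem for Hermitian forms and applications to holomorphic mappings.
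\emph{Math. Res. Lett.} 3:149--166, 1996.

\bibitem[CKMR07]{CKMR}
M.~Christandl, R.~K\"onig, G.~Mitchison and R.~Renner.
One-and-a-half quantum de Finetti theorems.
\emph{Comm. Math. Phys.} 273:473--498, 2007.

\bibitem[JWX26]{JWX}
F.~Granha Jeronimo, P.~Wu and H.~Xu.
Optimal quantum de Finetti theorems via argmax rounding. arXiv:2608.02590, 2026.

\bibitem[KM09]{KM}
R.~K\"onig and G.~Mitchison.
A most compendious and facile quantum de Finetti theorem.
\emph{J. Math. Phys.} 50:012105, 2009.

\bibitem[Las01]{Las01}
J.~B. Lasserre.
Global optimization with polynomials and the problem of moments.
\emph{SIAM J. Optim.} 11:796--817, 2001.

\bibitem[LJ25]{LJ}
B.~Lovitz and N.~Johnston.
A hierarchy of eigencomputations for polynomial optimization on the sphere.
\emph{Math. Program.}, 2025, doi:10.1007/s10107-025-02251-y. arXiv:2310.17827.

\bibitem[MST99]{MST}
G.~A. Mu\~noz, Y.~Sarantopoulos and A.~Tonge.
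Complexifications of real Banach spaces, polynomials and multilinear maps.
\emph{Studia Math.} 134:1--33, 1999.

\bibitem[Qui68]{Qui}
D.~G. Quillen.
On the representation of hermitian forms as sums of squares.
\emph{Invent. Math.} 5:237--242, 1968.

\bibitem[Rao24]{Rao}
S.~Rao.
A unified approach to quantum de Finetti theorems and SoS rounding via geometric
quantization. arXiv:2411.04057, 2024.

\bibitem[Rez95]{Rez95}
B.~Reznick.
Uniform denominators in Hilbert's seventeenth problem.
\emph{Math. Z.} 220:75--97, 1995.

\bibitem[Rez13]{Rez13}
B.~Reznick.
On the length of binary forms.
In \emph{Quadratic and Higher Degree Forms}, pages 207--232. Springer, 2013.

\bibitem[Rud80]{Rud}
W.~Rudin.
\emph{Function Theory in the Unit Ball of $\CC^n$}. Springer, 1980.

\bibitem[TY06]{TY}
W.-K. To and S.-K. Yeung.
Effective isometric embeddings for certain Hermitian holomorphic line bundles.
\emph{J. London Math. Soc.} 73:607--624, 2006.

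\bibitem[YBD26]{YBD}
L.~Ye, B.~Bergh and N.~Datta.
Quantum de Finetti theorems for states and channels in any distance measure.
arXiv:2609.40343, 2026.

\end{thebibliography}
\end{document}
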